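\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Datalog}{\mathsf{Datalog}}
\newcommand{\Name}{\mathsf{Datalog}^\circ}
\newcommand{\cd}{\text{ :- }}

\title{Short Proofs of Convergence for Linear $\Name$\\
over $p$-Stable Commutative Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\Name$ adds aggregation to $\Datalog$ by evaluating rules over a semiring. The
na\"ive evaluation algorithm starts from zero and applies the rules until it reaches
a fixpoint. The number of steps that this takes is the convergence rate of the program.

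Consider a linear program with $n$ ground IDB atoms over a $p$-stable commutative
semiring. Im, Moseley, Ngo and Pruhs bounded its convergence rate by $O((p+1)n^3)$,
using a cycle decomposition and Euler's theorem. Frisk et al.\ later obtained
$(2p+1)n$, using a replacement process on trees of cycles.

This paper proves the theorem of Im et al., with the stronger bound $2pn^2+n$, from a
few lines of algebra and the pigeonhole principle. The idea is to look for $p+1$
closed walks of the same \emph{length} at one vertex. The proof needs no cycle
decomposition, no Eulerian argument and no iterated replacement. A second short
argument recovers the bound $(2p+1)n$ for the same programs, and lowers it to $2pn$
when $p\ge1$.
\end{abstract}

\section{Introduction}

Computing shortest paths, like many other tasks in data analytics, calls for recursion
and aggregation at once. The language $\Name$ of Abo Khamis, Ngo, Pichler, Suciu and
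Wang~\cite{ANPSW} provides both, by letting the operations of a semiring take the place
of disjunction and conjunction in $\Datalog$. The price is that evaluation need not
terminate. It does terminate over every $p$-stable commutative semiring, although the
general bound in~\cite{ANPSW} on the number of steps is exponential in the number $n$
of ground IDB atoms.

For linear programs, Im, Moseley, Ngo and Pruhs~\cite{IMNP} replaced the exponential
bound by a cubic one. Frisk, Im, Koutris, Moseley, Ngo, Pruhs and Zhao~\cite{Frisk}
then proved a bound that is linear in $n$, which is asymptotically optimal. Both proofs
show that a long walk in a certain graph adds nothing to the sum over the shorter
walks. Both take the walk apart into simple cycles, and much of their effort goes into
putting cycles back together as walks. The purpose of this paper is to show that the
theorem of~\cite{IMNP} needs none of this work, and that the linear bound needs only a
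little of it.

\subsection{Background}

A $\Name$ program has input predicates, called EDBs, and computed predicates, called
IDBs. Every ground atom takes a value in a commutative semiring $(S,+,\cdot,0,1)$, and
the rules define each IDB as a sum of products of atoms. The program is \emph{linear}
if no product contains more than one IDB atom.

\begin{example}
Let the EDB $E$ hold the edge labels of a directed graph. The linear program
\[
  T(X,Y) \cd E(X,Y) + \sum_Z T(X,Z)\cdot E(Z,Y)
\]
computes reachability over the Boolean semiring. Over the tropical semiring
$(\mathbb R_+\cup\{\infty\},\min,+,\infty,0)$ it computes shortest path lengths.
\end{example}

Once the input is fixed, one application of the rules is a map $f:S^n\to S^n$ on the
values of the $n$ ground IDB atoms, called the \emph{immediate consequence operator}.
After $k$ steps, na\"ive evaluation holds the vector $f^{(k)}(\mathbf 0)$, where
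$f^{(k)}$ is the $k$th iterate of $f$.

\begin{definition}[$p$-stability]
Let $p\ge0$ be an integer, and write $u^{(p)}=1+u+\dots+u^p$. The semiring is
\emph{$p$-stable} if $u^{(p+1)}=u^{(p)}$ for all $u\in S$.
\end{definition}

\begin{definition}[Convergence rate]
A program \emph{converges in $k$ steps} if $f^{(k+1)}(\mathbf 0)=f^{(k)}(\mathbf 0)$.
Its \emph{convergence rate} is the least such $k$.
\end{definition}

The following is the main theorem of~\cite{IMNP}. We write $p+1$ where that paper
writes $p$, so as to include the case $p=0$.

\begin{theorem}[\cite{IMNP}]\label{thm:source}
Over a $p$-stable commutative semiring, a linear $\Name$ program with $n$ ground IDB
atoms converges in $O((p+1)n^3)$ steps.
\end{theorem}

\subsection{Our Results}

For a linear program, collecting the coefficient of each ground IDB atom gives
$f(x)=Ax+b$, with $A\in S^{n\times n}$ and $b\in S^n$. Put $A^{(k)}=I+A+\dots+A^k$.
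Then $f^{(k)}(\mathbf 0)=A^{(k-1)}b$ for $k\ge1$, so the question is one about
matrices.

\begin{observation}\label{obs:matrix}
If $A^{(k)}=A^{(k-1)}$, then the program converges in $k$ steps.
\end{observation}

Our main contribution is a short proof of the following strengthening of
Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:main}
Over a $p$-stable commutative semiring, a linear $\Name$ program with $n$ ground IDB
atoms converges in $2pn^2+n$ steps.
\end{theorem}

The proof is in Section~\ref{sec:main}, and its idea is as follows. The entries of
$A^{(k)}$ are sums over walks. A long walk returns many times to some vertex $v$, and
$p+1$ of these round trips must have the same length $\ell$. They may all be different
walks, but each contributes a term to the one semiring element $u=(A^\ell)_{v,v}$. We
apply stability to this $u$. The lower powers $1,u,\dots,u^p$ then account only for
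shorter walks, which are already in the sum.

The same algebra also gives a short proof of the linear bound. The first sentence of
the next theorem is~\cite[Theorem~1.1]{Frisk}, and the second is a small improvement
on it.

\begin{theorem}\label{thm:linear}
Over a $p$-stable commutative semiring, a linear $\Name$ program with $n$ ground IDB
atoms converges in $(2p+1)n$ steps. If $p\ge1$, it converges in $2pn$ steps.
\end{theorem}

This is proved in Section~\ref{sec:linear}. There we describe a counterexample as an
arbitrary walk with simple cycles attached directly to it, and choose the description
to be minimal. A frequently visited vertex owes many of its visits either to the walk
or to the cycles, and in both cases the description can be made smaller. A reader who
wants only Theorem~\ref{thm:source} can stop after Section~\ref{sec:main}.

Both proofs are self-contained. Section~\ref{sec:related} compares them with the
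earlier proofs and says which ideas they share.

\section{Preliminaries}\label{sec:prelims}

\begin{definition}[Commutative semiring]
A structure $(S,+,\cdot,0,1)$ is a \emph{commutative semiring} if $(S,+,0)$ and
$(S,\cdot,1)$ are commutative monoids, multiplication distributes over addition, and
$0\cdot x=0$ for all $x\in S$.
\end{definition}

Write $x\preceq y$ if $y=x+z$ for some $z\in S$. Inequalities of this kind can be
chained, added and multiplied. We say that $s$ \emph{absorbs} $y$ if $s+y=s$.
Stability enters our proofs only through the next proposition, which is a form of
Lemmas~3.1 and~3.3 of~\cite{Frisk}.

\begin{proposition}\label{prop:absorb}
Let $s,u,x,y$ be elements of a $p$-stable commutative semiring. If
$y\preceq xu^{p+1}$ and $xu^{(p)}\preceq s$, then $s$ absorbs $y$.
\end{proposition}

\begin{proof}
Write $xu^{p+1}=y+z$. By the stability of $u$, this element is absorbed by
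$xu^{(p)}$, and hence by $s$. Adding it $p+1$ times gives $s=s+(p+1)y+(p+1)z$, where
integer multiples denote repeated sums. The stability of $1$ gives $(p+1)y+y=(p+1)y$,
so $s+y=s$.
\end{proof}

Fix an $n\times n$ matrix $A$. All walks are in the complete directed graph on
$\{1,\dots,n\}$, with self-loops, in which the edge $(i,j)$ has the label $A_{i,j}$.
The \emph{length} of a walk is its number of edges. Counting both ends, a walk of
length $k$ makes $k+1$ \emph{visits} to vertices. An \emph{excursion at $v$} is a walk
of positive length from $v$ to $v$ that does not visit $v$ in between. Juxtaposition
of walks denotes concatenation.

Let $\Phi(W)$ be the product of the labels along $W$, the empty product being $1$.
By the definition of matrix multiplication, $(A^h)_{i,j}$ is the sum of $\Phi(W)$ over
the walks $W$ of length $h$ from $i$ to $j$. Adding the terms of $A^k$ to $A^{(k-1)}$
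one at a time gives the following.

\begin{observation}\label{obs:walk}
Suppose that $A^{(k-1)}_{i,j}$ absorbs $\Phi(W)$ for all $i,j$ and every walk $W$ of
length $k$ from $i$ to $j$. Then $A^{(k)}=A^{(k-1)}$.
\end{observation}

\section{Bounding the Convergence Rate with Excursions of Equal Length}
\label{sec:main}

In this section we prove Theorem~\ref{thm:main}, and with it
Theorem~\ref{thm:source}. By Observation~\ref{obs:matrix}, the following lemma is all
that is needed.

\begin{lemma}\label{lem:main}
If $A$ is an $n\times n$ matrix over a $p$-stable commutative semiring and
$k=n(2pn+1)$, then $A^{(k)}=A^{(k-1)}$.
\end{lemma}

\begin{proof}
Let $W$ be a walk of length $k$ from $i$ to $j$. Some vertex $v$ receives at least
$2pn+2$ of its $k+1$ visits, so $W$ contains $2pn+1$ consecutive excursions at $v$.
Some $p+1$ of them, say $C_1,\dots,C_{p+1}$, have the same length $\ell\ge1$. Indeed,
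if each length occurred at most $p$ times, their total length would be at least
\[
  p\,(1+2+\dots+2n)+(2n+1) \;>\; 2pn^2+n \;=\; k .
\]

Deleting $C_1,\dots,C_{p+1}$ from $W$ leaves a walk $TT'$, where $T$ goes from $i$ to
$v$ and $T'$ goes from $v$ to $j$. Put $x=\Phi(T)\Phi(T')$ and $u=(A^\ell)_{v,v}$.
Each $\Phi(C_r)$ is a term of $u$, so by commutativity
\[
  \Phi(W) \;=\; x\,\Phi(C_1)\cdots\Phi(C_{p+1}) \;\preceq\; xu^{p+1}.
\]

For $0\le h\le p$, the element $xu^h$ is the sum of $\Phi$ over the walks that follow
$T$, then $h$ closed walks of length $\ell$ at $v$, and then $T'$. These are distinct
walks from $i$ to $j$ of length $k-(p+1-h)\ell$. Different values of $h$ give different
lengths, all less than $k$. Hence
\[
  xu^{(p)} \;\preceq\; \sum_{h=0}^{p}\bigl(A^{k-(p+1-h)\ell}\bigr)_{i,j}
  \;\preceq\; A^{(k-1)}_{i,j}.
\]
By Proposition~\ref{prop:absorb}, $A^{(k-1)}_{i,j}$ absorbs $\Phi(W)$, and
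Observation~\ref{obs:walk} completes the proof.
\end{proof}

\section{Bounding the Convergence Rate Linearly in the Matrix Dimension}
\label{sec:linear}

In this section we prove Theorem~\ref{thm:linear}, again in its matrix form.

\begin{lemma}\label{lem:linear}
If $A$ is an $n\times n$ matrix over a $p$-stable commutative semiring, then
$A^{(k)}=A^{(k-1)}$ for $k=(2p+1)n$. If $p\ge1$, the same holds for $k=2pn$.
\end{lemma}

Fix $i$, $j$ and $k\ge1$, and let $s=A^{(k-1)}_{i,j}$. Call a walk $W$ from $i$ to $j$
\emph{bad} if its length is at least $k$ and $s$ does not absorb $\Phi(W)$. By
commutativity, this depends only on the multiset of edges of $W$. By
Observation~\ref{obs:walk}, it suffices to show that there are no bad walks. We first
show how one bad walk yields another.

\begin{lemma}\label{lem:exchange}
Let $W=TC_1\cdots C_{p+1}T'$ be bad, where $C_1,\dots,C_{p+1}$ are excursions at $v$.
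Then $TC_{r_1}\cdots C_{r_h}T'$ is bad for some $0\le h\le p$ and some indices
$r_1,\dots,r_h$, not necessarily distinct.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of all walks $TC_{r_1}\cdots C_{r_h}T'$ with
$0\le h\le p$. Put $x=\Phi(T)\Phi(T')$, and let $u$ be the sum of $\Phi(C)$ over the
\emph{distinct} walks $C$ among $C_1,\dots,C_{p+1}$. Then $\Phi(W)\preceq xu^{p+1}$.
A sequence of excursions can be recovered from its concatenation by cutting at the
visits to $v$, so $xu^{(p)}=\sum_{R\in\mathcal R}\Phi(R)$.

Suppose that no walk in $\mathcal R$ is bad. Those of length less than $k$ already
contribute their terms to $s$, and adding the terms of the others leaves $s$ unchanged.
Thus $xu^{(p)}\preceq s$. By Proposition~\ref{prop:absorb}, $s$ absorbs $\Phi(W)$,
a contradiction.
\end{proof}

A \emph{pair} $(B,F)$ consists of a walk $B$ from $i$ to $j$ and a finite multiset $F$
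of simple cycles, each of which shares a vertex with $B$. Self-loops count as simple
cycles. Splicing each cycle into $B$ at a shared vertex produces a walk from $i$ to
$j$, and each cycle adds one visit to each of its vertices. The multiset of edges of
this walk does not depend on where we splice. We call the pair \emph{bad} if the walk
is bad.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $k=(2p+1)n$, and suppose that some walk $W$ is bad. Then $(W,\emptyset)$ is a bad
pair. Choose a bad pair $(B,F)$ with $B$ as short as possible and, subject to this,
with as few cycles as possible, counting multiplicity. Its walk makes more than $k$
visits, so it visits some vertex $v$ at least $2p+2$ times. One of two cases must
therefore hold.

\medskip\noindent\textbf{Case 1: at least $p+1$ cycles of $F$ contain $v$.}
Remove $p+1$ of them from $F$, and read them as excursions $C_1,\dots,C_{p+1}$ at $v$.
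The walk of the remaining pair still visits $v$, so we can cut it there and write it as
$TT'$. Then $TC_1\cdots C_{p+1}T'$ is bad. By Lemma~\ref{lem:exchange}, we obtain a bad
pair by putting back at most $p$ cycles, each a copy of one that was removed. This pair
has the same $B$ and fewer cycles, a contradiction.

\medskip\noindent\textbf{Case 2: $B$ visits $v$ at least $p+2$ times.}
Write $B=TC_1\cdots C_{p+1}T'$, where each $C_r$ is an excursion at $v$. Splice the
cycles of $F$ that contain $v$ into $T$, and splice every other cycle of $F$ into any
one of these pieces that it meets. We get a bad walk
$\hat T\hat C_1\cdots\hat C_{p+1}\hat T'$ in which each $\hat C_r$ is still an
excursion at $v$. By Lemma~\ref{lem:exchange}, some walk
$W'=\hat T\hat C_{r_1}\cdots\hat C_{r_h}\hat T'$ with $h\le p$ is bad.

Form $B'$ by deleting from $B$ every $C_r$ with $r\notin\{r_1,\dots,r_h\}$. Since
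$h\le p$, the walk $B'$ is shorter than $B$. The edges of $W'$ are those of $B'$,
together with
\begin{itemize}
\item copies of the cycles that were spliced into the surviving pieces, and
\item further copies of the surviving excursions $C_r$.
\end{itemize}
The former are simple cycles that meet $B'$. Each of the latter splits into simple
cycles, by repeatedly removing a shortest closed subwalk of positive length, and these
cycles lie on $B'$. So there is a bad pair $(B',F')$, a contradiction. This proves the
lemma for $k=(2p+1)n$.

\medskip\noindent\textbf{The refinement for $p\ge1$.}
Let $k=2pn$, and choose $(B,F)$ in the same way. Now some vertex $v$ has at least
$2p+1\ge p+2$ visits, so both cases above still give contradictions. The one remaining
possibility is that $B$ visits $v$ exactly $p+1$ times and exactly $p$ cycles of $F$
contain $v$. Let $D$ be one of these cycles, and write $B=TC_1\cdots C_pT'$ with each
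$C_r$ an excursion at $v$. Splice in all the other cycles as in Case~2, and apply
Lemma~\ref{lem:exchange} to $\hat T\hat C_1\cdots\hat C_pD\hat T'$. If the resulting
indices omit one of $1,\dots,p$, we shorten $B$ as in Case~2, noting that any copies of
$D$ meet $B'$ at $v$. Otherwise the indices are exactly $1,\dots,p$ in some order, so
the pair stays bad when one copy of $D$ is removed from $F$. Either outcome contradicts
the choice of $(B,F)$.
\end{proof}

\section{Related Work}\label{sec:related}

Summing the series $I+A+A^2+\cdots$ over a semiring is the algebraic path problem.
Stable elements and the expansion of matrix powers into walks are classical in that
subject~\cite{GM,Rote}. The language $\Name$ and the question of its convergence rate
come from~\cite{ANPSW}. That paper also shows that some linear programs over a
$p$-stable commutative semiring need at least $(p+1)n-1$ steps. So
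Theorem~\ref{thm:linear} is tight up to a factor of about two. We do not determine the
exact constant.

The plan of absorbing one long walk at a time is that of Im et al.~\cite{IMNP}. They
apply stability to the product of the labels on a single cycle, and so they need a
cycle that occurs more than $p$ times. They find one by a recursive decomposition of
the edges, and use Euler's theorem to check that removing copies of it leaves a walk.
Section~4 of their corrected version shows that length $\Omega(pn^3)$ is needed to
force such a repetition. Cutting a walk at a frequently visited vertex, as we do, also
appears in~\cite{IMNP}, in the proof of an $O(pn\log L)$ bound for semirings with $L$
elements.

The closest work to ours is that of Frisk et al.~\cite{Frisk}. The fact that a product
of $p+1$ different elements can be absorbed is their Parallel Absorption Lemma, and
the passage from a sum to one of its terms is their Squeeze Lemma, which they trace
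to~\cite{ANPSW}. Proposition~\ref{prop:absorb} repackages these two facts. At the start
of their Section~4 they consider the exchange of excursions in
Lemma~\ref{lem:exchange}, and point out that it may lengthen the walk, because long
excursions can replace short ones. To deal with this, they decompose the walk into a
simple path and simple cycles, arrange the cycles in a tree, partition the vertices
into levels, and define canonical walks on subtrees. They then run a replacement
process with three cases, which must be shown to terminate.

What this paper adds is two shorter ways around that difficulty. In
Section~\ref{sec:main} the excursions have equal length, so the difficulty never arises
and one use of Proposition~\ref{prop:absorb} suffices. In Section~\ref{sec:linear} the
exchanges resemble those of~\cite{Frisk}, but the base walk $B$ is not required to be
simple. One layer of cycles is then enough, and a minimal choice of $(B,F)$ takes the
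place of the tree, the levels and the termination argument. Describing a walk as a
base with cycles attached is itself an old device, familiar from proofs of Parikh's
theorem~\cite{Parikh}.

We have treated only linear programs. For general programs over $p$-stable commutative
semirings, a polynomial bound is proved in~\cite{IMNP2}, and the bound $(2p+2)n$ is
proved in~\cite{Frisk}.

\end{document}
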